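# The Critical Head Dimension of Attention in Long Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer divides its width among attention heads, and a basic design question is how small a head can be made before expressive power is lost. The rank of attention at random initialization has suggested that a dimension logarithmic in the sequence length is enough. We settle the question for arbitrary weights, up to absolute constants, for $n$ Gaussian tokens of dimension $d$ in the long-context regime. A mixture of $h$ softmax heads can approximate every doubly stochastic attention pattern to spectral error $\epsilon$ exactly when the head dimension is at least of order
$$\frac{n\log n}{d}\,\max\Big\{1,\frac{1}{h\epsilon^2}\Big\}.$$
Thus $(n/d)\log n$ is a critical head dimension. Below it, no number of heads can attend to the previous token. Above it, only the total width $hd_h$ matters. The lower bound allows unbounded real weights and any temperature. The upper bound holds for all targets simultaneously, with fixed key weights and logits of size $O(\log n)$.

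## 1 Introduction

An attention head on $n$ tokens produces an $n\times n$ stochastic matrix from logits of rank at most $d_h$, the head dimension. Context lengths have grown far faster than $d_h$ or the model dimension $d$. This raises two questions: when is a head too small, and when does enlarging it stop being useful?

Anonymous (n.d.) studies both through the rank of the attention matrix. For orthonormal tokens and Gaussian weights, that paper bounds the expected hardmax rank by about $0.63n$. It argues from a Johnson–Lindenstrauss approximation that the rank saturates once $d_h$ is of order $\log n$, and proposes the saturation point as the efficient head dimension. This analysis concerns untrained weights, and orthonormality forces $n\le d$. It leaves open whether a critical dimension governs what a head can represent, and what that dimension is in a long context.

We determine this dimension. Our contributions are as follows.

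1. **Limitation.** Whatever its weights, a head can give substantial attention to only $O(dd_h/(n\log n))$ tokens of a sliding window, in most rows. This holds even when $n/d$ is a large constant, and it needs no assumption on norms, margins or precision.
2. **Redundancy.** This capacity is attained for all target patterns at once, including dense ones. It can be divided among any number of heads, provided each has at least the critical dimension.

Section 2 formulates the problem, Section 3 gives two examples, and Section 4 states the results. Related work and all proofs are in the appendices.

**Notations.** We write $|v|$ for the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$ are the spectral, Frobenius, nuclear and entrywise $\ell^1$ norms. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $e_i$ are the standard basis vectors. The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants with subscripts are fixed.

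## 2 Problem Formulation

The input $X=[x_1,\dots,x_n]^\top\in\mathbb R^{n\times d}$ has independent $\mathcal N(0,1)$ entries.

(i) A head with weights $W_q,W_k\in\mathbb R^{d\times d_h}$ and temperature $T$ has attention matrix
$$A(M)=\operatorname{softmax}(XMX^\top),\qquad M=W_qW_k^\top/T,$$
where softmax acts on rows. The matrix $M$ ranges over all $d\times d$ matrices of rank at most $\min\{d_h,d\}$, and may depend on $X$.

(ii) A *mixture of $h$ heads* is $A=\sum_{a=1}^h w_aA(M_a)$, where $w$ is a probability vector. This is the matrix applied to the values when the heads share a value–output map up to these weights.

(iii) The configuration $(h,d_h)$ is *$\epsilon$-universal* on $X$ if every doubly stochastic $P$ has a mixture $A$ with $\|A-P\|\le\epsilon$.

This error bound means that $\|AV-PV\|_F\le\epsilon\|V\|_F$ for every value matrix $V$. It also makes every singular value of $A$ agree with that of $P$ to within $\epsilon$.

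## 3 Basic Phenomena

**Full rank is cheap.** Let $M$ be $\beta$ times the projection onto $\lceil C\log n\rceil\le d$ coordinates. With high probability, each row of $XMX^\top$ has its unique maximum on the diagonal, so $A(M)\to I_n$ as $\beta\to\infty$. The cyclic shift has the same singular values as $I_n$, yet we show that it needs dimension of order $(n/d)\log n$. Rank alone therefore does not locate the critical dimension.

**Short contexts have no logarithmic obstruction.** If $d\ge n$, then $X$ has full row rank, so queries and keys can be chosen freely. Place the keys at distinct points of the unit circle, and let query $i$ be a large multiple of key $\pi(i)$. This approximates any permutation $\pi$ with $d_h=2$. A lower bound containing $\log n$ must therefore use the geometry of the tokens, since counting real parameters cannot give it.

## 4 Theoretical Analysis

### 4.1 Preliminaries

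For $1\le k<n$, let $E_i=\{i-1,\dots,i-k\}$, with indices modulo $n$. The *sliding-window matrix* $P_k$ has entries $1/k$ for $j\in E_i$ and zero otherwise. It is doubly stochastic. Define
$$d_h^*=\frac{n\log n}{d}\max\Big\{1,\frac1{h\epsilon^2}\Big\}.$$
Recall that $\|P\|\ge1$ for every row-stochastic $P$, with equality if $P$ is doubly stochastic.

### 4.2 Main Results

**Theorem 1.** *There are absolute constants $c,C,C_0,n_0>0$ with the following property. Let $n\ge n_0$, $0<\epsilon\le1/4$ and*
$$\sqrt n\le d\le\epsilon^{C_0}n.$$
*With probability at least $1-1/n$ over $X$, both statements below hold for all $h,d_h\ge1$.*

*(i) Suppose $\min\{d_h,d\}\le c\,d_h^*$, and let $k=\lfloor1/(8\epsilon^2)\rfloor$. Every mixture $A$ of $h$ heads satisfies*
$$\|A-P_k\|\ge n^{-1/2}\|A-P_k\|_F>\epsilon.$$

*(ii) Suppose $\min\{d_h,d\}\ge C\,d_h^*$. For every row-stochastic $P$ with column sums at most $n^{1/10}$, some equally weighted mixture $A$ of $h$ heads satisfies*
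$$\|A-P\|\le\epsilon\|P\|.$$
*All its logits have absolute value at most $6\log n$. All its heads use the same $W_k$, which depends on neither $X$ nor $P$.*

So $d_h^*$ is the threshold for $\epsilon$-universality, up to absolute constants. Part (i) follows from a capacity bound for a single head.

**Theorem 2.** *There are absolute constants $C_1,C_2,n_0$ with the following property. Let $n\ge n_0$, $k\ge2$ and $\sqrt n\le d\le n/k^{C_1}$. With probability at least $1-n^{-2}$, for every $M$ and every integer $s\in[1,k]$ satisfying*
$$s\ge C_2\,\frac{d\operatorname{rank}(M)}{n\log n},$$
*fewer than $n/4$ rows $i$ contain $s$ or more indices $j\in E_i$ with $A(M)_{ij}\ge n^{-1/2}$.*

**Remark 1.** The attainable logits depend only on the column space of $X$. The threshold is therefore the same for tokens with law $\mathcal N(0,\Sigma)$, for any invertible $\Sigma$.

**Remark 2.** Part (ii) is uniform in $P$, so $P$ may depend on $X$. In particular, it applies to the attention matrix of a wider trained head, subject to the column-sum condition. It also holds under an attention mask that contains the support of $P$.

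**The limitation.** Take $s=1$ in Theorem 2. If $d_h\le n\log n/(C_2d)$, every head puts average weight at most $1/4+n^{-1/2}$ on the previous token. The same then holds for every mixture, however many heads it has.

**The model-reduction effect.** Up to constants, and for $d_h\le d$, Theorem 1 says that universality is equivalent to the two conditions
$$d_h\gtrsim\frac{n\log n}{d}\qquad\text{and}\qquad hd_h\gtrsim\frac{n\log n}{d\epsilon^2}.$$
Once the first holds, widening a head and adding a head are interchangeable.

### 4.3 Discussions

When $n/d$ is a sufficiently large constant, the critical dimension is $\Theta(\log n)$. In that regime the scale proposed by Anonymous (n.d.) is both necessary and sufficient for arbitrary weights. For longer contexts it must be multiplied by $n/d$. Under the usual budget $hd_h=d$, the second condition becomes $d\gtrsim\sqrt{n\log n}/\epsilon$.

The results concern representation on a given embedding matrix, and do not address training dynamics. The lower bound is for unmasked attention and convex mixtures, so it does not cover cancellation between heads with different value maps. We have not optimized the constants, and the range $\epsilon^{C_0}n<d<n$ is not covered.

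## 5 Conclusion

For Gaussian tokens in a long context, we have found the order of the head dimension needed for universal attention, jointly in the context length, model dimension, number of heads and accuracy. One scale, $(n/d)\log n$, accounts for both the limitation of small heads and the redundancy of large ones.

## A Related Work

Bhojanapalli et al. (2020) show that $d_h\ge n$ suffices to represent every positive stochastic matrix on linearly independent tokens. Likhosherstov et al. (2021) and Sanford et al. (2023) realize sparse patterns in dimension logarithmic in $n$, using inputs that encode the target. Bangachev et al. (2026) study dimension and margin for freely chosen retrieval embeddings. In our setting the tokens are fixed and $d\ll n$, so the queries cannot be chosen independently of one another.

The closest work is Adler (2025), who identifies the scale $(n/d)\log n$ for the total key dimension needed to recognize a permutation graph. He gives an information-theoretic lower bound, a matching construction for a max-over-heads model, and a softmax construction of total dimension $O((n/d)\log^2n)$. His single-head construction costs $(n/d)^2\log n$, which he notes is not a lower bound for all designs. Theorem 1 shows that one softmax head attains $(n/d)\log n$ at fixed accuracy, for dense targets as well. It also gives a lower bound on each individual head with unrestricted real weights. Recognizing edges is a weaker requirement than approximating the attention matrix, so this does not conflict with his use of smaller heads.

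For associative memories, Nichani et al. (2025) and Zucchet et al. (2026) determine capacities up to logarithmic factors. Barnfield et al. (2026) prove the sharp threshold $d^2=2n\log n$ for one matching, without a rank constraint. Giorlandino et al. (2026) treat rank proportional to $d$ through a decoupled model. We do not obtain sharp constants, but we treat the coupled problem at ranks down to order $\log n$, all targets at once, and the dependence on $h$ and $\epsilon$.

Several ingredients come from earlier work. Lemma 1(b) is a version of Gluskin's (1989) bound for Gaussian polytopes. Lemma 3 is related to results on projection pursuit (Bickel et al., 2018; Montanari and Zhou, 2022), and uses random rounding as in Livshyts (2021). Lemma 5 is a spectral sparsification in the sense of Batson et al. (2012). Proposition 2 concerns the two-sided sketches introduced by Dasarathy et al. (2013). We pass from it to logits through a dual certificate (Candès and Tao, 2005), a device applied to attention by Sanford et al. (2023).

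## B Proofs

The proof has three parts.

1. For every low-rank $M$, most rows of $XMX^\top$ contain many large logits (Proposition 1). We find them through a kernel of small spectral norm, which makes the argument stable when $M$ depends on $X$.
2. The logits in the sliding window cannot compete with these unless $M$ has high rank (Lemma 4). This gives the lower bounds.
3. Every target has a sparse spectral approximation (Lemma 5), and every sparse pattern can be interpolated by logits (Proposition 2). This gives the upper bound.

Throughout, $n$ exceeds an absolute constant. "With high probability" means with probability at least $1-n^{-4}$. We use the following standard facts. The first four are in Vershynin (2018), with the bounded differences inequality supplying the tail in (F3). The last follows from Laurent and Massart (2000, Lemma 1). Here $g$ is a standard Gaussian vector.

- **(F1)** If $\phi$ is 1-Lipschitz, then $\mathbb P(\phi(g)\le\mathbb E\phi(g)-t)\le e^{-t^2/2}$. If $\mathbb P(g\in\mathcal A)\ge1/2$, then $\mathbb P(\operatorname{dist}(g,\mathcal A)>t)\le e^{-t^2/2}$.
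- **(F2)** A standard Gaussian $a\times b$ matrix has expected norm at most $\sqrt a+\sqrt b$. For independent centered entries bounded by 1, the bound is $C(\sqrt a+\sqrt b)$.
- **(F3)** With probability at least $1-e^{-d}$, the fraction of tokens in every half-space is within $C\sqrt{d/n}$ of its Gaussian measure.
- **(F4)** (Hanson–Wright.) With probability at least $1-2e^{-u}$, we have $|g^\top Hg-\operatorname{tr}H|\le C(\sqrt u\|H\|_F+u\|H\|)$.
- **(F5)** If the $w_a\ge0$ have sum $W>0$, then $\mathbb P(\sum_aw_ag_a^2\le W/2)\le\exp(-W/(16\max_aw_a))$.

### B.1 Large logits are unavoidable

Assume $\sqrt n\le d\le c_0n$, where $c_0$ is a small absolute constant. Given $M$, write $S=XMX^\top$, and let $t_i$ be the $\lceil\sqrt n\rceil$-th largest entry in row $i$ of $S$. Since attention rows sum to one,
$$A(M)_{ij}\ge n^{-1/2}\quad\Longrightarrow\quad S_{ij}\ge t_i.\tag{1}$$

**Lemma 1.** *There is an absolute constant $c_1>0$ such that, with high probability:*

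*(a) $\|X\|\le3\sqrt n$.*

*(b) For all $M$ and $i$, we have $t_i\ge\frac12\sqrt{\log(n/d)}\,|M^\top x_i|\ge|M^\top x_i|$.*

*(c) For every matrix $W$ with $d$ rows, all but $n/100$ tokens satisfy $|W^\top x_i|\ge c_1\|W\|_F$.*

*Proof.* Part (a) follows from (F1) and (F2).

For (b), the Gaussian tail at $\frac12\sqrt{\log(n/d)}$ exceeds $(C+1)\sqrt{d/n}$ when $c_0$ is small. By (F3), for every $u$ at least $\sqrt{nd}$ tokens satisfy $\langle x_j,u\rangle\ge\frac12\sqrt{\log(n/d)}\,|u|$. Take $u=M^\top x_i$.

For (c), fix $\alpha>0$. By (F3), for every $u$ at most $(\alpha+C\sqrt{d/n})n$ tokens satisfy $|\langle x_i,u\rangle|<\alpha|u|$. Take $u=Wg$ with $g$ an independent standard Gaussian vector. The Paley–Zygmund inequality gives $|Wg|\ge\|W\|_F/2$ with probability at least $3/16$. If $|W^\top x_i|<\alpha\|W\|_F/6$, then $|\langle x_i,Wg\rangle|<\alpha\|W\|_F/2$ with probability at least $15/16$. Each such token is therefore counted with probability at least $1/8$, and there are at most $8(\alpha+C\sqrt{d/n})n$ of them. Choose $\alpha$ and $c_0$ small. ∎

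Part (b) loses the logarithm when $d$ is close to $n$. The next two lemmas recover it. Fix $1\le m\le n^{1/10}$, and put
$$n'=\lfloor n/2\rfloor,\qquad\theta=\tfrac1{30}\min\{1,\sqrt{(\log n)/m}\}.$$
Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$. Let $f(y,z)$ be the density, relative to $\gamma\otimes\gamma$, of two standard Gaussian vectors with cross-covariance $\theta I_m$. This is the Mehler kernel, which multiplies Hermite polynomials of degree $\ell$ by $\theta^\ell$. Thus the operator with kernel $f-1$ has norm $\theta$ on $L^2(\gamma)$, and maps $z_r$ to $\theta y_r$. Gaussian integration in the coordinates $(y\pm z)/\sqrt2$ gives
$$\mathbb E_{\gamma\otimes\gamma}f^4=\big[(1-\theta^2)^3(1-9\theta^2)\big]^{-m/2}\le e^{7\theta^2m}\le n^{1/100}.\tag{2}$$

For $Y,Z\in\mathbb R^{n'\times m}$ with rows $y_i,z_j$, set $f_{ij}=f(y_i,z_j)$ and $F_{ij}=(f_{ij}-1)/n'$. Call $(Y,Z)$ *good* if
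$$\|F\|\le2\theta,\qquad\|FZ-\theta Y\|_F\le n^{1/4},\qquad\frac1{n'^2}\sum_{i,j}f_{ij}^4\le n^{1/4}.\tag{3}$$

**Lemma 2.** *A pair of independent standard Gaussian matrices is good with probability at least $1-n^{-1/5}$.*

*Proof.* For i.i.d. vectors $\xi_j$ in a Hilbert space, a variance computation in the Hilbert–Schmidt norm gives
$$\mathbb E\Big\|\frac1{n'}\sum_{j=1}^{n'}\xi_j\otimes\xi_j-\mathbb E\,\xi_1\otimes\xi_1\Big\|\le\big(\mathbb E|\xi_1|^4/n'\big)^{1/2}.\tag{4}$$
Apply this conditionally on $Y$ to $\xi_j=\sqrt{n'}\,Fe_j$, for which the empirical operator is $FF^\top$. Its conditional mean is $1/n'$ times the Gram matrix of the functions $\zeta_i=f(y_i,\cdot)-1\in L^2(\gamma)$. That matrix has the same norm as $\frac1{n'}\sum_i\zeta_i\otimes\zeta_i$, whose mean has norm $\theta^2$. A second application of (4), with Jensen's inequality and (2), gives
$$\mathbb E(\|F\|^2-\theta^2)_+\le2\big(\mathbb E(f-1)^4/n'\big)^{1/2}\le Cn^{-0.49}.$$
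Since $\theta^2\ge cn^{-1/10}$, the first condition in (3) fails with probability at most $Cn^{-0.39}$.

Given $y_i$, row $i$ of $FZ$ is an average of $n'$ i.i.d. vectors with mean $\theta y_i$. Hence
$$\mathbb E\|FZ-\theta Y\|_F^2\le\mathbb E[(f-1)^2|z|^2]\le Cmn^{1/200}.$$
By Markov's inequality, the second condition fails with probability at most $Cn^{-0.39}$, and the third with probability at most $n^{-0.24}$. ∎

A projection chosen after seeing $X$ need not give a good pair. We show that it is close to one, on every initial segment of its coordinates.

**Lemma 3.** *Fix $\delta>0$, and let $c_0$ be small in terms of $\delta$. Let $I,J$ be fixed disjoint sets of $n'$ tokens. With high probability, for all $U,V\in\mathbb R^{d\times m}$ with orthonormal columns, there is a good pair $(Y,Z)$ such that*
$$\sum_{r\le t}\Big(|(X_IU-Y)e_r|^2+|(X_JV-Z)e_r|^2\Big)\le\delta nt\qquad(1\le t\le m).$$

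*Proof.* **Repairing one Gaussian matrix.** View a pair as one $2n'\times m$ matrix. Divide its columns into blocks $2^\ell\le r<2^{\ell+1}$, for $\ell=0,1,\dots$. Call a choice of the first $\ell$ blocks *admissible* if completing it with independent Gaussian columns gives a pair that is not good with probability at most $2^\ell n^{-1/5}$.

The empty choice is admissible by Lemma 2. By Markov's inequality, the admissible one-block extensions of an admissible choice have Gaussian measure at least $1/2$. They form a closed set, by Fatou's lemma and because (3) is a closed condition. A complete admissible choice is good, since $2mn^{-1/5}<1$.

Given a matrix $G$, construct a good matrix $G^*$ by replacing each block in turn with its nearest admissible extension, breaking ties lexicographically. The change in a block depends only on that block and the earlier blocks of $G$. If $G$ is standard Gaussian, conditioning on the earlier blocks and using (F1) gives
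$$\mathbb P(\text{the change in block }\ell\text{ has Frobenius norm}>\rho)\le e^{-\rho^2/2}.\tag{5}$$

**Discretizing the projections.** Fix a small $\alpha>0$. Round the entries of $U$ independently and without bias to neighboring points of $(\alpha/\sqrt d)\mathbb Z$. By (F2), some outcome $U'$ satisfies $\|U'-U\|\le C\alpha$. Its columns are lattice points in the ball of radius 2. By volume comparison there are at most $(C/\alpha)^d$ such points.

Let $\tilde U$ be the Gram–Schmidt orthonormalization of $U'$. Its columns satisfy $\langle\tilde u_r,u'_r\rangle\ge\sigma_m(U')\ge1-C\alpha$, and hence $|\tilde u_r-u_r|^2\le C\alpha$. Define $\tilde V$ in the same way. As $U,V$ vary, the first $t$ columns of $(\tilde U,\tilde V)$ take at most $(C/\alpha)^{2dt}$ values.

For each fixed value, the corresponding columns of $G=(X_I\tilde U,X_J\tilde V)$ are standard Gaussian. Apply (5) with $\rho^2=Cd\,2^\ell\log(C/\alpha)$. Take a union bound over $\ell$ and over the values of the columns up to the end of block $\ell$. With high probability, for all $U,V$ and $t$, the first $t$ columns of $G-G^*$ then have squared norm at most $Cdt\log(C/\alpha)$.

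Take $(Y,Z)=G^*$. Since $\|X\|\le3\sqrt n$ except with exponentially small probability, the sum in the statement is at most $C\alpha nt+Cdt\log(C/\alpha)$. Choose $\alpha$ small, and then $c_0$ small. ∎

**Proposition 1.** *The following holds with probability at least $1-n^{-3}$. Let $M$ have rank $m\ge1$, where $m\le n^{1/10}$ if $d>n^{0.99}$. Then at least $7n/8$ rows satisfy*
$$t_i\ge c\sqrt{\log(n/d)}\,\|M\|_F+c\min\{1,\sqrt{(\log n)/m}\}\,\|M\|_*.\tag{6}$$

*Proof.* It suffices to bound $t_i$ below by each term separately. Lemma 1(b,c) gives the first term outside $n/100$ rows. If $d\le n^{0.99}$, this also gives the second, because $\|M\|_*\le\sqrt m\|M\|_F$.

Otherwise, use Lemma 3 with $\delta=c_1^2/5200$, for every $m\le n^{1/10}$ and for both orders of $I,J$. Write the singular value decomposition as $M=U\Lambda V^\top$, with decreasing diagonal. Put $Q=X_IU$ and $K=X_JV$, so that $S_{IJ}=Q\Lambda K^\top$. Let $(Y,Z)$ be the good pair from Lemma 3, and define
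$$D=\theta^{-1}FK-Q=\theta^{-1}F(K-Z)+\theta^{-1}(FZ-\theta Y)+(Y-Q).$$
By (3) and Lemma 3, for every $t\le m$,
$$\sum_{r\le t}|De_r|^2\le3(4\delta nt+\theta^{-2}\sqrt n)\le13\delta nt.$$
Summation by parts gives $\|D\Lambda^{1/2}\|_F^2\le13\delta n\|M\|_*$.

Let $q_i,D_i$ denote the rows of $Q,D$, viewed as column vectors. Each of the following inequalities fails for at most $n/100$ indices $i\in I$:
$$|\Lambda^{1/2}D_i|^2\le\tfrac14c_1^2\|M\|_*,\qquad|\Lambda^{1/2}q_i|^2\ge c_1^2\|M\|_*,$$
$$\frac1{n'}\sum_{j\in J}f_{ij}\le2,\qquad\frac1{n'}\sum_{j\in J}f_{ij}^4\le100n^{1/4}.$$
The first and last follow from Markov's inequality. The second is Lemma 1(c) with $W=U\Lambda^{1/2}$. The third follows from $|F\mathbf 1|^2\le4\theta^2n'\le n/100$.

Consider a row satisfying all four. The first two give
$$\sum_{j\in J}F_{ij}S_{ij}=\theta\,q_i^\top\Lambda(q_i+D_i)\ge\tfrac12c_1^2\theta\|M\|_*.$$
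For an upper bound, put $\rho_i=(\frac1{n'}\sum_{j\in J}S_{ij}^2)^{1/2}$. Lemma 1(a,b) gives $\rho_i\le5|M^\top x_i|\le5t_i$. At most $\sqrt n$ entries of the row exceed $t_i$. Apply Hölder's inequality with exponents $4,4,2$ to these entries, and Cauchy–Schwarz to the term $-1/n'$ in $F_{ij}$. This yields
$$\sum_{j\in J}F_{ij}S_{ij}\le2t_i+(100n^{1/4})^{1/4}(\sqrt n/n')^{1/4}\rho_i+\rho_i\le12t_i.$$
Thus $t_i\ge c\theta\|M\|_*$.

Repeat the argument with $I$ and $J$ exchanged. In total we have discarded at most $9n/100+1\le n/8$ rows. ∎

### B.2 The lower bounds

**Lemma 4.** *Let $k\ge2$ and $\sqrt n\le d\le n/k^{C_1}$, with $C_1$ large. The following holds with high probability. Let $E'$ consist of exactly $s\ge1$ pairs $(i,j)$ with $j\in E_i$ from each of at least $n/8$ rows, and put $N=|E'|$. Then, for every such $E'$ and every $M$,*
$$\frac1N\sum_{(i,j)\in E'}x_i^\top Mx_j\le C\sqrt{\log k}\,\|M\|_F+C\sqrt{d/N}\,\|M\|_*.\tag{7}$$
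*The constant $C$ does not grow with $C_1$.*

*Proof.* **Nets.** Fix $r\ge1$ and $\beta\ge0$. Let $\mathcal M$ be the set of $d\times d$ matrices of rank at most $r$ with $\|M\|_F+\beta\|M\|\le1$. It has a subset of size $e^{Cdr}$ on which every seminorm attains at least half its supremum over $\mathcal M$. To see this, write $M=U\operatorname{diag}(\lambda)V^\top$. Take $1/6$-nets of the spectral unit balls for $U,V\in\mathbb R^{d\times r}$, and of the unit ball of $|\lambda|+\beta\|\lambda\|_\infty$. Replacing the three factors one at a time costs at most half the supremum.

**The leading part of $M$.** Fix $M$ with $\|M\|_F\le1$, and put $T_i=\max_{j\in E_i}|x_i^\top Mx_j|$. This is the product of $|M^\top x_i|$ and the maximum of $k$ absolute standard Gaussians. These factors have sub-Gaussian norms at most $C$ and $C\sqrt{\log k}$. Hence $\mathbb Ee^{T_i/L}\le2$ for $L=C\sqrt{\log k}$.

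Each $T_i$ shares tokens with at most $2k$ others. We can therefore divide the $T_i$ into $\chi=2k+1$ classes of independent variables. Hölder's inequality gives $\mathbb E\exp(\sum_iT_i/(\chi L))\le2^{n/\chi}$, so
$$\mathbb P\Big(\sum_iT_i>2Ln\Big)\le e^{-n/\chi}.$$
The sum is a seminorm in $M$. Use the net with $r=k^4$ and $\beta=0$, noting that $Cdk^4\le n/(2\chi)$. For all $E'$ and all $M$ of rank at most $k^4$, we obtain
$$\frac1N\sum_{E'}x_i^\top Mx_j\le\frac8n\sum_iT_i\le C\sqrt{\log k}\,\|M\|_F.\tag{8}$$

**The remaining part.** Let $B$ be the indicator matrix of $E'$, and put $H=X^\top BX$. Then $\operatorname{tr}B=0$, $\|B\|_F=\sqrt N$ and $\|B\|\le k$. The sum $\sum_{E'}x_i^\top Mx_j=\langle H,M\rangle$ is a centered Gaussian quadratic form with matrix $B\otimes M$.

For each $N$ there are at most $\binom{nk}{N}\le(8ek)^N$ choices of $E'$. Apply (F4) with $u=CN\log k$, and use the net with $r=\lceil N\log k/d\rceil$ and $\beta=k\sqrt{\log k}$. For all $E'$ and all $M$ of rank at most $r$, this gives
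$$\langle H,M\rangle\le CN\big(\sqrt{\log k}\,\|M\|_F+k\log k\,\|M\|\big).\tag{9}$$
If $r<d$, apply (9) to the sum of the outer products of the first $r$ pairs of singular vectors of $H$. We get
$$\sigma_r(H)\le C(\sqrt{Nd}+kd)\le C\sqrt{Nd}.$$
Let $\Pi$ project onto the first $\min\{r,d\}$ left singular vectors of $H$. For arbitrary $M$, the identity $\langle H,M\rangle=\langle H,\Pi M\rangle+\langle H-\Pi H,M\rangle$ now gives
$$\frac1N\langle H,M\rangle\le C\big(\sqrt{\log k}\,\|M\|_F+k\log k\,\|M\|+\sqrt{d/N}\,\|M\|_*\big).\tag{10}$$

Finally, split $M$ after its first $k^4$ singular values. Use (8) on the leading part. Use (10) on the remainder, whose spectral norm is at most $\|M\|_F/k^2$. ∎

**Proof of Theorem 2.** The case $M=0$ is trivial, so let $m=\operatorname{rank}(M)\ge1$. If $d>n^{0.99}$, then $m\le kn\log n/(C_2d)\le n^{1/10}$. Hence Proposition 1 applies in all cases.

Suppose that at least $n/4$ rows contain $s$ window entries of weight at least $n^{-1/2}$. At least $n/8$ of these rows satisfy (6). Form $E'$ from $s$ such entries in each of them, so that $N\ge ns/8$. By (1), (6) and (7),
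$$c\sqrt{\log(n/d)}\,\|M\|_F+c\min\Big\{1,\sqrt{\tfrac{\log n}{m}}\Big\}\|M\|_*\le C\sqrt{\log k}\,\|M\|_F+C\sqrt{\tfrac d{ns}}\,\|M\|_*.$$
Our assumptions give
$$\log(n/d)\ge C_1\log k,\qquad\frac d{ns}\le\min\Big\{2^{-C_1},\frac{\log n}{C_2m}\Big\}.$$
For large $C_1$ and $C_2$, each term on the left exceeds the corresponding term on the right. This is a contradiction. ∎

**Proof of Theorem 1(i).** Take $C_0=\max\{2C_1,50\}$. Then $k=\lfloor1/(8\epsilon^2)\rfloor$ satisfies the assumptions of Theorem 2, and $1/(16\epsilon^2)\le k\le\sqrt n/8$. Put
$$s=\big\lceil C_2\,d\min\{d_h,d\}/(n\log n)\big\rceil,$$
and take $c=1/(128C_2)$. If $h\epsilon^2\ge1$, then $s=1$. Otherwise $h(s-1)\le1/(128\epsilon^2)$. In both cases $h(s-1)\le k/8$ and $s\le k$.

Let $A$ be a mixture. We bound its overlap with $P_k$ by splitting the window entries of each head into three groups.

- The exceptional rows in Theorem 2 contribute total mass at most $\sum_aw_an/4=n/4$.
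- In the other rows, entries of weight at least $n^{-1/2}$ occupy at most $nh(s-1)$ positions over all heads. These positions have $P_k$-mass at most $n/8$.
- All remaining window entries contribute at most $k\sqrt n\le n/8$.

Hence $\sum_{i,j}\min\{A_{ij},(P_k)_{ij}\}\le n/2$, and so $\sum_{i,j}(P_k-A)_{ij}^+\ge n/2$. Cauchy–Schwarz over the $nk$ window positions gives
$$\|A-P_k\|_F\ge\frac{\sqrt n}{2\sqrt k}>\epsilon\sqrt n.\qquad∎$$

### B.3 The upper bound

We use the following theorem of Kyng, Luh and Song (2020, Theorem 1.4). Let $\xi_e$ be independent real random variables with finite support, and let $u_e$ be vectors. Then some outcome satisfies
$$\Big\|\sum_e(\xi_e-\mathbb E\xi_e)u_eu_e^\top\Big\|\le4\Big\|\sum_e\operatorname{Var}(\xi_e)(u_eu_e^\top)^2\Big\|^{1/2}.\tag{11}$$

**Lemma 5.** *Let $P$ be row-stochastic with column sums at most $\kappa$. Let $0<\epsilon\le1$ and $k=\lceil(176/\epsilon)^2\rceil$. There is a row-stochastic $R$, supported within the support of $P$, with $\|R-P\|\le\epsilon\|P\|/2$. It has at most $3k$ nonzero entries per row and $2\kappa^2k$ per column.*

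*Proof.* Put $\rho=\|P\|\ge1$. The vector $v=\sum_{\ell\ge0}(P^\top P/(2\rho^2))^\ell\mathbf 1$ is positive and satisfies $P^\top Pv\le2\rho^2v$ entrywise. Let $a_{ij}$ be $v_j/(Pv)_i$, clipped to $[1,\kappa]$. Then
$$\sum_jP_{ij}a_{ij}\le2,\qquad\sum_iP_{ij}a_{ij}\le\kappa^2,\qquad\sum_i\frac{P_{ij}}{a_{ij}}\le1+\frac{(P^\top Pv)_j}{v_j}\le3\rho^2.$$

Let $\xi_{ij}$ be independent unbiased roundings of $\mu_{ij}=ka_{ij}P_{ij}$ to neighboring integers, so that $\operatorname{Var}\xi_{ij}\le\mu_{ij}$. Define
$$u_{ij}=\Big(e_i,\ \frac{e_j}{\rho a_{ij}},\ \frac{e_i}{a_{ij}},\ \frac{e_j}{\kappa}\Big)\in(\mathbb R^n)^4,\qquad|u_{ij}|^2\le4.$$
The four diagonal blocks of $\sum\mu_{ij}u_{ij}u_{ij}^\top$ have norms at most $2k,3k,k,k$. This matrix is positive semidefinite, so its norm is at most $7k$. By (11), some outcome makes $\mathcal E=\sum(\xi_{ij}-\mu_{ij})u_{ij}u_{ij}^\top$ satisfy
$$\|\mathcal E\|\le4\sqrt{28k}\le22\sqrt k\le\epsilon k/8.$$

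Blocks $(1,1)$ and $(4,4)$ of $\mathcal E$ show that the integer matrix $\xi$ has row sums at most $3k$ and column sums at most $2\kappa^2k$. Put $R'_{ij}=\xi_{ij}/(ka_{ij})$ and $D=\operatorname{diag}(R'\mathbf 1)$. Blocks $(1,2)$ and $(1,3)$ equal $k(R'-P)/\rho$ and $k(D-I_n)$. Therefore $\|R'-P\|\le\epsilon\rho/8$ and $\|D-I_n\|\le\epsilon/8$. Take $R=D^{-1}R'$, and use
$$R-P=D^{-1}\big[(R'-P)+(I_n-D)P\big].\qquad∎$$

Call a set $G$ of matrix positions *$(s,\Delta)$-sparse* if it has at most $s$ positions per row and $\Delta$ per column. Write $B_G$ for the restriction of $B$ to $G$.

**Proposition 2.** *Let $X_1\in\mathbb R^{n\times p}$ and $X_2\in\mathbb R^{n\times m}$ be independent standard Gaussian matrices, with $p,m\le n$. Let $s,\Delta\ge1$ be integers such that*
$$pm\ge Cns\log n,\qquad p\ge Cs^2\Delta\log^3n.$$
*With high probability, every $B$ with $X_1^\top BX_2=0$ satisfies $\|B_G\|_1\le\|B\|_1/4$ for every $(s,\Delta)$-sparse $G$.*

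*Proof.* Rescale $X_1,X_2$ so that their entries have variances $1/p,1/m$. The assumptions give $p,m\ge Cs\log n$, so we may assume that all their rows have norm at most 2.

Let $\tau_r(Y)=(\sum_{a>r}\sigma_a(Y)^2)^{1/2}$. This is the Frobenius distance from $Y$ to the matrices of rank at most $r$, so it is 1-Lipschitz. Its square is the minimum, over subspaces $L$ of dimension at most $r$, of the sum of squared distances from the rows of $Y$ to $L$.

An *$N$-average* is an average of $N$ signed standard basis vectors. We use Maurey's sampling argument (Pisier, 1981). If $\|b\|_1=1$ and a linear map $\mathcal T$ satisfies $|\mathcal Te_j|^2\le\nu$ for all $j$, then some $N$-average $b'$ has
$$|\mathcal T(b-b')|^2\le\nu/N.\tag{12}$$
Indeed, sample $\operatorname{sign}(b_j)e_j$ with probability $|b_j|$, independently $N$ times, and compute the variance.

**Step 1: $BX_2$ is close to low rank.** We show that, for all $0\le r<m$,
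$$X_1^\top BX_2=0,\quad\|B\|_1=1\quad\Longrightarrow\quad\tau_r(BX_2)^2\le\frac{C\log n}{p(r+1)}.\tag{13}$$
For fixed $Y$, the variable $\|X_1^\top Y\|_F^2$ is distributed as $\sum_a\sigma_a(Y)^2\chi_a/p$, where the $\chi_a$ are independent $\chi^2_p$ variables. Decrease each weight $\sigma_a^2$ to $\min\{\sigma_a,\sigma_{r+1}\}^2$. The new weights sum to at least $\max\{\tau_r(Y)^2,(r+1)\sigma_{r+1}^2\}$. By (F5),
$$\mathbb P\big(\|X_1^\top Y\|_F^2<\tau_r(Y)^2/2\big)\le e^{-p(r+1)/16}.$$

Let $N_r=\lfloor p(r+1)/(96\log n)\rfloor$. There are at most $(2n^2)^{N_r}\le e^{p(r+1)/32}$ matrices $B'$ that are $N_r$-averages. Condition on $X_2$ and take a union bound. We may then assume that $\tau_r(B'X_2)\le\sqrt2\,\|X_1^\top B'X_2\|_F$ for all $r$ and all such $B'$.

Apply (12) to $\mathcal T(B)=(X_1^\top BX_2,BX_2)$, with $\nu=20$. It gives $\tau_r(BX_2)\le(1+\sqrt2)\sqrt{20/N_r}$, which proves (13).

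**Step 2: few rows can be close to a small subspace.** Put $N=5\cdot256^2s$, and let $\ell=64r+1\le m$. For an $\ell\times m$ matrix $\Gamma$ with independent $\mathcal N(0,1/m)$ entries,
$$\mathbb E\tau_r(\Gamma)\ge\mathbb E\|\Gamma\|_F-\sqrt r\,\mathbb E\|\Gamma\|\ge\tfrac34\sqrt\ell-2\sqrt r\ge\tfrac12\sqrt\ell.$$
For a fixed $H\in\mathbb R^{\ell\times n}$, the matrix $HX_2$ has the law of $(HH^\top)^{1/2}\Gamma$. By (F1),
$$\tau_r(HX_2)\ge\tfrac14\sqrt\ell\,\sigma_\ell(H)\tag{14}$$
except with probability $e^{-\ell m/32}$. There are at most $(2n)^{N\ell}$ matrices $H$ whose rows are $N$-averages. Since $m\ge Cs\log n$, we may assume (14) for all of them and all $r$.

Now fix any $B$, any $(s,\Delta)$-sparse $G$, and any subspace $L\subset\mathbb R^m$ of dimension at most $r$. Let $b_i$ be row $i$ of $B$, and let $G_i$ be the set of columns used by $G$ in that row. Define
$$z_i=\big(\|(b_i)_{G_i}\|_1-\tfrac18\|b_i\|_1\big)_+.$$
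Call $i$ *exceptional* if $z_i>256\sqrt s\operatorname{dist}(X_2^\top b_i,L)$. We claim that there are at most $D_0r$ exceptional rows, where $D_0=64(2N\Delta+1)$.

The condition is homogeneous, so normalize each exceptional row to $\|b_i\|_1=1$. Then $|(b_i)_{G_i}|\ge1/(8\sqrt s)$ and $\operatorname{dist}(X_2^\top b_i,L)\le1/(256\sqrt s)$. Apply (12) to $b\mapsto(b,X_2^\top b)$, with $\nu=5$. We obtain $N$-averages $b_i'$ such that
$$|(b_i')_{G_i}|\ge\frac1{16\sqrt s},\qquad\operatorname{dist}(X_2^\top b_i',L)\le\frac1{128\sqrt s}.\tag{15}$$

Draw an arc $i\to l$ between distinct exceptional rows when the support of $b_i'$ meets $G_l$. Out-degrees are at most $N\Delta$. Thus every subgraph has a vertex of degree at most $2N\Delta$, and the graph has a proper coloring with $2N\Delta+1$ colors.

Suppose one color contains $\ell$ rows, and let $H$ have the corresponding $b_i'$ as its rows. On $G_i\cap\operatorname{supp}b_i'$, only row $i$ of $H$ is nonzero. Hence $\sigma_\ell(H)\ge1/(16\sqrt s)$, and (14) gives $\tau_r(HX_2)\ge\sqrt{\ell/s}/64$. But (15) gives $\tau_r(HX_2)\le\sqrt{\ell/s}/128$, a contradiction. Each color therefore contains at most $64r$ rows, which proves the claim.

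**Step 3: summation.** Suppose $X_1^\top BX_2=0$ and $\|B\|_1=1$. Order the $z_i$ decreasingly. Apply Step 2 with the subspace that attains $\tau_r(BX_2)$, and then use (13). This gives
$$\sum_{i>D_0r}z_i^2\le\frac{\omega}{r+1}\quad\text{whenever }64r+1\le m,\qquad\omega=\frac{Cs\log n}{p}.$$
Use $r=2^a-1$ for $a=0,\dots,a_*$, where $a_*$ is the largest permitted value. Then $m/128\le2^{a_*}\le n$.

By Cauchy–Schwarz, the $D_02^a$ indices between two consecutive cutoffs contribute at most $\sqrt{D_0\omega}$ to $\sum_iz_i$. The indices after the last cutoff contribute at most $\sqrt{128n\omega/m}$. Consequently,
$$\sum_iz_i\le C\sqrt{\frac{s^2\Delta\log^3n}{p}}+C\sqrt{\frac{ns\log n}{pm}}\le\frac18.$$
Hence $\|B_G\|_1\le\frac18+\sum_iz_i\le\frac14$. ∎

**Proof of Theorem 1(ii).** Apply Lemma 5 with $\kappa=n^{1/10}$, obtaining $R$ and $k=\lceil(176/\epsilon)^2\rceil$.

**Dividing the target among heads.** Every probability vector on $h$ atoms is the average of $h$ probability vectors with at most two atoms each (Walker, 1977). To see this, scale the total weight to $h$. Remove a lightest atom, bring its weight up to 1 using a heaviest remaining atom, and continue by induction.

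Partition the support of each row of $R$ into $h$ groups, possibly empty, of size at most $\lceil3k/h\rceil$. Treat the groups as atoms. This writes $R=\frac1h\sum_aR^{(a)}$, where each $R^{(a)}$ is row-stochastic and has $(s,\Delta)$-sparse support, with
$$s=2\lceil3k/h\rceil\le C\max\{1,1/(h\epsilon^2)\},\qquad\Delta=\lceil2\kappa^2k\rceil.$$

Put $p=\lfloor d/2\rfloor$ and $m=\min\{d_h,p\}$. Let $X_1$ be the first $p$ columns of $X$, and let $X_2$ be the next $m$. The assumption on $d_h$ gives $pm\ge Cns\log n$. Also, $\epsilon^{-1}\le n^{1/(2C_0)}\le n^{1/100}$, so $s^2\Delta\le Cn^{0.26}$. Since $d\ge\sqrt n$, Proposition 2 applies. A union bound makes its conclusion hold for all the at most $n^2$ relevant pairs $(m,s)$. This event does not depend on $P$.

**Realizing one head.** Consider the linear space
$$\mathcal L=\{X_1WX_2^\top:W\in\mathbb R^{p\times m}\}.$$
Each member is the logit matrix of a head of dimension $m\le d_h$ whose key weights select the columns $X_2$. Its orthogonal complement is $\mathcal L^\perp=\{B:X_1^\top BX_2=0\}$.

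Fix $a$, and let $G$ be the support of $R^{(a)}$. On $G$, prescribe
$$\Theta_{ij}=\log\max\{n^6R^{(a)}_{ij},1\}\in[0,6\log n].$$
Proposition 2 gives $\|B_G\|_1\le\|B_{G^c}\|_1/3$ for $B\in\mathcal L^\perp$. Hence $B_{G^c}\mapsto-\langle\Theta,B_G\rangle$ is a well-defined linear functional on a subspace of $\ell^1(G^c)$, with norm at most $2\log n$. By the Hahn–Banach theorem, it is represented by an array on $G^c$ with entries bounded by $2\log n$.

Together with $\Theta$, this array forms a matrix $S^{(a)}$ orthogonal to $\mathcal L^\perp$. Thus $S^{(a)}\in\mathcal L$. Its entries are bounded by $6\log n$, and
$$0\le n^{-6}\exp(S^{(a)}_{ij})-R^{(a)}_{ij}\le n^{-4}\qquad\text{for all }i,j.$$
Each row of $\operatorname{softmax}(S^{(a)})$ is therefore within $2n^{-3}$ of the corresponding row of $R^{(a)}$ in $\ell^1$. This remains true if positions outside $G$ are masked.

The mixture $A=\frac1h\sum_a\operatorname{softmax}(S^{(a)})$ thus satisfies
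$$\|A-P\|\le\|A-R\|+\|R-P\|\le2n^{-2}+\tfrac12\epsilon\|P\|\le\epsilon\|P\|.\qquad∎$$
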